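\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1} - }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Incremental stability of Lur'e systems: dimension-free limits\\ of polynomial and slabwise-polynomial Lyapunov functions}
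\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piecewise-quadratic and polynomial Lyapunov functions are used to reduce the conservatism of the incremental circle criterion. This paper bounds what they can gain. We consider a minimal plant of order at least two with one Lipschitz nonlinearity, and continuous incremental Lyapunov functions that are polynomial of degree $d$ on products of slabs defined by the input of the nonlinearity. Every such function is shown to be a single polynomial in the increment. It forces a phase condition on the plant, so that the certified sector is at most $\cot(\pi/(d+2))$ times as wide as that of the circle criterion with the same center, whatever the order and the number of cells. Hence the piecewise-quadratic test of Waitman et al.\ is equivalent to the circle criterion. In the other direction, a factor $\sqrt d/10$ is attained by an explicit plant. For any number of decoupled nonlinearities, homogeneous polynomials in the increment gain at most a factor $\sqrt{1+d^2}$ over the diagonally scaled circle criterion. With many nonlinearities, they may need a degree exponential in the order to certify a fixed fraction of the true margin.
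\end{abstract}

\section{Introduction}

A Lur'e system consists of a linear time-invariant plant in feedback with a memoryless nonlinearity $\varphi$. It is incrementally stable when all its trajectories approach one another in a uniform way~\citep{Angeli2002}. The classical test is the incremental circle criterion of~\citet{Zames1966}, which uses only the extreme slopes of $\varphi$. The multipliers that improve the circle criterion for ordinary stability do not preserve incremental positivity~\citep{Kulkarni2002}, and the exact conditions of~\citet{Fromion2003} are hard to check.

Improvements have therefore been sought in larger classes of Lyapunov functions. \citet{Waitman2016a} approximate $\varphi$ by a piecewise-affine (PWA) function, which cuts the state space into slabs. Following~\citet{Johansson1998}, they then look for a continuous function of two states that is quadratic on each product of slabs. The expectation is that finer partitions give less conservative results. Related constructions for PWA systems use quadratic~\citep{Waitman2016b} or polynomial~\citep{Waitman2019} pieces. Another option is a homogeneous polynomial of higher degree in the increment, as in robust stability analysis~\citep{Zelentsovsky1994,Chesi2003}. Both refinements are expensive, and one would like to know beforehand how much they can bring.

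For one nonlinearity, the existence of a common quadratic Lyapunov function is known to be equivalent to the circle criterion~\citep[see][]{Shorten2003,King2006}. \citet{Mason2006} proved that exponentially stable linear switched systems have polynomial Lyapunov functions, and that the degree cannot be bounded near the boundary of stability; see also~\citet{Ahmadi2016}. For the joint spectral radius, a degree linear in the dimension gives any fixed relative accuracy~\citep{Parrilo2008}. These results do not bound the gain in sector width that a given degree or partition can provide.

In this paper we obtain such bounds, and they do not depend on the order of the plant. For a minimal plant of order at least two with one nonlinearity, we show that a partition into slabs brings nothing: every continuous incremental Lyapunov function that is polynomial on the products of slabs is one polynomial in the increment. If its degree is $d$, the Nyquist plot must avoid a lens, which is the disc of the circle criterion for $d=2$ and flattens to a segment as $d\to\infty$. The largest possible gain over the circle criterion then lies between $\sqrt d/10$ and $\cot(\pi/(d+2))$. In particular, the linear matrix inequalities (LMIs) of~\citet{Waitman2016a} never improve on the circle criterion, and they are infeasible in the first example of that paper. For several decoupled nonlinearities we prove a similar upper bound for homogeneous polynomials in the increment. We also give a system for which their degree must be exponential in the order, even far from the boundary of stability.

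The lower bound is related to a question of~\citet{Megretski1999} on the conservatism of the circle criterion, whose circulant-matrix formulation was answered by~\citet{Rump2001} and~\citet{Megretski2001}. Our concern is the degree of the certificate, which those works do not address.

Section~\ref{se:prob} fixes the classes of functions under study, and Section~\ref{se:app} states the main results. Section~\ref{se:cells} eliminates the partition, and Section~\ref{se:freq} proves the two bounds in terms of the degree. Section~\ref{se:multi} treats several nonlinearities. Examples are given in Section~\ref{se:ex}.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm, $\ii$ for the imaginary unit, $\arg$ for the argument in $(-\pi,\pi]$ and $\E$ for expectation. The norm $\norm{G}_\infty$ is the supremum of $\abs{G(s)}$ over $\re s>0$. A \emph{form} is a homogeneous polynomial. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

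\section{Problem formulation}
\label{se:prob}

We consider the system
\begin{equation}
\label{eq:lure}
\dot x=Ax+Bp,\qquad q=Cx,\qquad p=-\varphi(q),
\end{equation}
where $x\in\R^n$, the signals $p$ and $q$ are scalar, and $\varphi:\R\to\R$ is Lipschitz. Let $G(s)=C(sI-A)^{-1}B$. The analysis is made on $X=\{x\mid Cx\in\mR\}$, where $\mR$ is an open interval. The global problem corresponds to $\mR=\R$. We denote by $\kappa_1$ and $\kappa_2$ the infimum and the supremum of the difference quotients of $\varphi$ on $\mR$, so that $[\kappa_1,\kappa_2]$ is its smallest incremental sector.

\begin{assumption}
\label{ass}
The triple $(A,B,C)$ is controllable and observable, $n\ge2$, and $\kappa_1<\kappa_2$.
\end{assumption}

Let us set
\begin{equation}
\label{eq:gamma}
\kappa_0=\frac{\kappa_1+\kappa_2}{2},\qquad L=\frac{\kappa_2-\kappa_1}{2},\qquad G_0=\frac{G}{1+\kappa_0G},\qquad \gamma=L\norm{G_0}_\infty .
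\end{equation}
The incremental circle criterion is the condition $\gamma<1$. When $\gamma$ is finite, it is the width of $[\kappa_1,\kappa_2]$ divided by the limiting width that the circle criterion accepts around the same center. A test that succeeds with $\gamma>1$ thus improves on the circle criterion by the factor $\gamma$.

\begin{definition}
\label{def:V}
A continuous function $V:X\times X\to\R$ is an incremental Lyapunov function for~\eqref{eq:lure} if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ and a positive definite function $\rho$ such that
\begin{equation}
\label{eq:bounds}
\alpha_1(\norm{x-\tilde x})\le V(x,\tilde x)\le\alpha_2(\norm{x-\tilde x})
\end{equation}
on $X\times X$, and any two solutions satisfy, as long as they stay in $X$,
\begin{equation}
\label{eq:decr}
V(x(t),\tilde x(t))-V(x(0),\tilde x(0))\le-\int_0^t\rho(\norm{x(\tau)-\tilde x(\tau)})\,d\tau .
\end{equation}
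It is slabwise polynomial of degree $d$ if $\mR$ is a finite union of intervals $\mR_i$ such that $V$ agrees with a polynomial of degree at most $d$ on each cell $X_i\times X_j$, where $X_i=\{x\mid Cx\in\mR_i\}$.
\end{definition}

The functions sought by~\citet{Waitman2016a} are slabwise polynomial of degree $2$. We shall compare slabwise-polynomial functions with certificates that use only the sector of $\varphi$.

\begin{definition}
\label{def:form}
A Lyapunov form for the sector $[\kappa_1,\kappa_2]$ is a positive definite form $H$ such that
\begin{equation}
\label{eq:form}
\nabla H(e)\cdot(A-\kappa BC)e\le0\qquad\text{for all } e\in\R^n,\ \kappa\in[\kappa_1,\kappa_2].
\end{equation}
It is strict if the inequality is strict for $e\ne0$.
\end{definition}

The degree of a Lyapunov form is even. The increment $e=x-\tilde x$ satisfies $\dot e=(A-\kappa(t)BC)e$ with $\kappa(t)\in[\kappa_1,\kappa_2]$. Hence a strict Lyapunov form gives the incremental Lyapunov function $H(x-\tilde x)$ for every nonlinearity in the sector. Our problem is to find how large $\gamma$ can be when the degree is fixed, while the plant, the nonlinearity and the partition are free.

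\section{Proposed approach}
\label{se:app}

We test a given Lyapunov function on two kinds of motion. The first consists of pairs of solutions far from the origin, which cross all the slabs before their difference has time to change. The second is the response of the plant to a growing sinusoid. This motion violates the sector condition during part of each period, but a polynomial of low degree cannot detect a violation that is too short. Together with a construction in the opposite direction, this gives the following result.

\begin{theorem}
\label{th:main}
Let $d\ge2$ be even. Let Assumption~\ref{ass} hold, and let $V$ be an incremental Lyapunov function for~\eqref{eq:lure} that is slabwise polynomial of degree $d$. Then:
\begin{enumerate}[(i)]
\item $V(x,\tilde x)=U(x-\tilde x)$ for one polynomial $U$ of degree at most $d$, whose lowest nonzero homogeneous part is a Lyapunov form for $[\kappa_1,\kappa_2]$;
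\item for all but finitely many $s$ with $\re s>0$,
\begin{equation}
\label{eq:lens}
\left|\arg\frac{1+\kappa_2G(s)}{1+\kappa_1G(s)}\right|<\pi-\frac{2\pi}{d+2},
\end{equation}
and consequently
\begin{equation}
\label{eq:cot}
\gamma\le\cot\frac{\pi}{d+2}.
\end{equation}
\end{enumerate}
Moreover, for every even $d\ge2$ there is a minimal plant of order $d$ with a strict Lyapunov form of degree $d$ for a sector with $\gamma>\sqrt d/10$.
\end{theorem}

Condition~\eqref{eq:lens} says that $-1/G(s)$ avoids the lens with vertices $\kappa_1$ and $\kappa_2$ whose two circular arcs meet the real segment at the angle $2\pi/(d+2)$. For $d=2$ this lens is a disc, and we obtain an equivalence.

\begin{corollary}
\label{co:lmi}
Under Assumption~\ref{ass}, the LMIs of~\citet[Theorem~4.1]{Waitman2016a} are feasible for some PWA approximation of $\varphi$ if and only if $\gamma<1$.
\end{corollary}

Here the S-procedure terms of those LMIs are read with the matrices that describe the cells, as in the proof of that theorem. Theorem~\ref{th:main} is the union of Propositions~\ref{pr:cells}, \ref{pr:lens} and~\ref{pr:lower} below.

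\section{Slabwise-polynomial incremental Lyapunov functions}
\label{se:cells}

In this section we show that the partition plays no role. System~\eqref{eq:lure} has no input with which to steer $q$, but a large initial condition in $\ker C$ has the same effect.

\begin{proposition}
\label{pr:cells}
Under the hypotheses of Theorem~\ref{th:main}, statement (i) holds.
\end{proposition}

\begin{proof}
We first prove that $V$ is invariant under common translations of its two arguments.

\step{Translations along the slabs}
Let $v\in\ker C$. The pairs $(x+tv,\tilde x+tv)$, $t\in\R$, lie in one cell and have the same difference. On this line $V$ is a polynomial in $t$, which is bounded by~\eqref{eq:bounds} and hence constant.

\step{Translations across the slabs}
The subspace $\ker C$ is nonzero since $n\ge2$, and by observability it is not invariant under $A$. We can thus choose $v$ with $Cv=0$ and $CAv=1$. Let $h\neq0$, and let $x_0$, $\tilde x_0$, $x_0+hAv$ and $\tilde x_0+hAv$ belong to $X$. For a real $R$ with the sign of $h$, write the solution starting at $x_0+Rv$ as $Rv+z(t)$. Then
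\[
\dot z=RAv+Az-B\varphi(Cz),\qquad z(0)=x_0 .
\]
By Gronwall's inequality, $z(\tau/R)\to x_0+\tau Av$ as $\abs R\to\infty$, uniformly for $\tau$ between $0$ and $h$. The same holds for the solution $Rv+\tilde z(t)$ starting at $\tilde x_0+Rv$. As $X$ is open and convex, both solutions stay in $X$ up to the time $h/R$ when $\abs R$ is large. The first step and~\eqref{eq:decr} give $V(z(h/R),\tilde z(h/R))\le V(x_0,\tilde x_0)$, and by continuity
\[
V(x_0+hAv,\tilde x_0+hAv)\le V(x_0,\tilde x_0).
\]
Exchanging the two pairs and replacing $h$ by $-h$ gives equality. Since $\ker C$ and $Av$ span $\R^n$, we conclude that $V(x,\tilde x)=U(x-\tilde x)$ for a function $U$ on the open convex set $X-X$.

\step{A single polynomial}
Given $e\in X-X$, we can choose $\tilde x$ such that both $C\tilde x$ and $C(\tilde x+e)$ are interior points of intervals of the partition. Thus $U$ is a polynomial of degree at most $d$ near $e$. By connectedness it is one polynomial. Let $H$ be its lowest nonzero homogeneous part, of degree $k$. By~\eqref{eq:bounds}, $k\ge1$ and $H\ge0$.

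\step{Decrease}
By~\eqref{eq:decr}, for $q\in\mR$ and $e$ small,
\begin{equation}
\label{eq:Udot}
\nabla U(e)\cdot\big(Ae-B(\varphi(q+Ce)-\varphi(q))\big)\le0 .
\end{equation}
Let $\varphi$ be differentiable at $q$. Replace $e$ by $\lambda e$, divide by $\lambda^k$ and let $\lambda\downarrow0$. This gives~\eqref{eq:form} for $\kappa=\varphi'(q)$. Since $\varphi$ is absolutely continuous, these derivatives have infimum $\kappa_1$ and supremum $\kappa_2$. The inequality is affine in $\kappa$, so it holds on $[\kappa_1,\kappa_2]$.

\step{Positive definiteness}
Suppose that $H(e_0)=0$ with $e_0\ne0$, and let $A_0=A-\kappa_0BC$. By observability, $C\ee^{A_0t}e_0$ has no zero on some interval $[t_1,t_2]$ with $0\le t_1<t_2$. For every sufficiently small bounded input $u$ supported in this interval, the solution of $\dot e=A_0e+Bu$, $e(0)=e_0$, satisfies $\abs u\le L\abs{Ce}$. Then $H$ does not increase along it, and $H(e(t_2))=0$. By controllability, the points $e(t_2)$ fill a set with nonempty interior. This contradicts $H\not\equiv0$.
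\end{proof}

\section{Degree of Lyapunov forms and the circle criterion}
\label{se:freq}

We begin with the upper bound. Its proof uses the fact that the mean of a trigonometric polynomial of degree less than $\nu$ equals its average over any $\nu$ equally spaced points of a period.

\begin{proposition}
\label{pr:lens}
Let $B\ne0$ and $\kappa_1<\kappa_2$. If there is a Lyapunov form of degree at most $d$ for $[\kappa_1,\kappa_2]$, then statement (ii) of Theorem~\ref{th:main} holds.
\end{proposition}

\begin{proof}
Let $H$ be the form, let $k\le d$ be its degree, and put $\nu=k/2+1$. Take $s=\sigma+\ii\omega$ with $\sigma>0$, not an eigenvalue of $A$, such that $z_j=1+\kappa_jG(s)\ne0$ for $j=1,2$. This excludes finitely many points. Let $\psi=\arg(z_2/z_1)$, and suppose that $\abs\psi\ge\pi-\pi/\nu$. Define
\[
\xi(t)=\re\big((sI-A)^{-1}B\,\ee^{\ii t}\big),\qquad u(t)=\cos t,\qquad f(t)=H(\xi(t)).
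\]
Then $A\xi+Bu=\sigma\xi+\omega\xi'$, and Euler's identity gives
\begin{equation}
\label{eq:euler}
\nabla H(\xi)\cdot(A\xi+Bu)=k\sigma f+\omega f' .
\end{equation}

\step{Choice of nodes}
We have $u=-\kappa C\xi$ for some $\kappa\in[\kappa_1,\kappa_2]$ exactly when the product
\[
(u+\kappa_1C\xi)(u+\kappa_2C\xi)=\tfrac12\abs{z_1z_2}\big(\cos\psi+\cos(2t+\arg z_1z_2)\big)
\]
is nonpositive. Choose $t_l$ with $2t_l+\arg z_1z_2=(2l+1)\pi/\nu$, for $l=0,\dots,\nu-1$. At these nodes the second cosine is at most $\cos(\pi/\nu)\le-\cos\psi$. Hence~\eqref{eq:euler} is nonpositive at every node, by~\eqref{eq:form}.

\step{Quadrature}
Since $H$ is a form of even degree $k$, both $f$ and $f'$ are trigonometric polynomials of degree at most $\nu-1$ in the variable $2t$. The average of~\eqref{eq:euler} over the nodes is therefore $k\sigma$ times the mean of $f$. This is positive, as $\xi\not\equiv0$, and we have a contradiction. So $\abs\psi<\pi-2\pi/(k+2)$, which implies~\eqref{eq:lens}.

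\step{Gain}
With $Z=z_2/z_1$ we have $LG_0(s)=(Z-1)/(Z+1)$, so that
\[
\abs{LG_0(s)}^2=\frac{1+\abs Z^2-2\abs Z\cos\psi}{1+\abs Z^2+2\abs Z\cos\psi}\le\max\{1,\tan^2(\psi/2)\}\le\cot^2\frac{\pi}{d+2}.
\]
Since $G_0$ is rational, the bound extends to the excluded points.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:lmi}]
A solution of the LMIs defines an incremental Lyapunov function that is slabwise polynomial of degree $2$, with $\rho(r)=\sigma r^2$ for some $\sigma>0$ \citep[proof of Theorem~4.1]{Waitman2016a}. By Proposition~\ref{pr:cells} it equals $H(x-\tilde x)$ for a quadratic Lyapunov form $H$. The right-hand side of~\eqref{eq:Udot} can now be replaced by $-\sigma\norm e^2$, and the same limit shows that $H$ is strict. It is then a Lyapunov form for a slightly larger sector with the same center. Proposition~\ref{pr:lens}, applied to that sector, gives $\gamma<1$.

Conversely, let $\gamma<1$. Use one region and the approximation $\kappa_0q$, whose error has Lipschitz constant $L$. The LMIs reduce to the strict bounded real lemma for $\norm{G_0}_\infty<1/L$, so they are feasible.
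\end{proof}

The next result shows that a power of $d$ is unavoidable in~\eqref{eq:cot}. It combines two standard tools, namely $L^d$ estimates for jump processes and averaging. The state is a function on a rapidly rotating circle, so that a single sensor and a single actuator visit all its points.

\begin{proposition}
\label{pr:lower}
For every even $d\ge2$ there is a minimal plant of order $d$ that has a strict Lyapunov form of degree $d$ for $[-\frac12,\frac12]$ and satisfies $\frac12\norm G_\infty>\sqrt d/10$.
\end{proposition}

\begin{proof}
Integrals without limits are taken over $\R/2\pi\mathbb Z$ with respect to the uniform probability measure.

\step{The plant}
The state space consists of the real functions $y(\theta)=\sum_jy_j\ee^{\ii j\theta}$, where $j$ runs over the odd integers with $\abs j<d$. It has dimension $d$. Let $h=\arccos(1-1/d)$, $k_j=1-\abs j/d$, and
\[
K(\theta)=\sum_{\abs j<d}k_j\ee^{\ii j\theta},\qquad J(\theta)=\tfrac12\big(K(\theta-h)+K(\theta+h)\big),
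\]
where the sum now includes the even indices. Thus $K$ is the Fej\'er kernel, and both $K$ and $J$ are even and nonnegative with integral $1$. Let $B$ be the sum of the odd harmonics of $K$. For $\Omega>0$, set
\[
Ay=\Omega y'+Sy,\quad (Sy)(\theta)=\int J(z)\big(y(\theta+z)-y(\theta)\big)dz-\frac{y(\theta)}d,\quad Cy=\frac{y(h)-y(-h)}2 .
\]
The operator $A$ is diagonal in the Fourier basis, and
\[
G(s)=\sum_{j\text{ odd},\ \abs j<d}\frac{\ii k_j\sin jh}{s-\ii\Omega j+\lambda_j},\qquad\lambda_j=1+\frac1d-k_j\cos jh>0 .
\]
The poles are distinct. The residues are nonzero: this is clear for $d=2$, and for $d>2$ the number $h/\pi$ is irrational, because the only rational cosines of rational multiples of $\pi$ are $0$, $\pm\frac12$ and $\pm1$. The plant is therefore minimal. Moreover,
\begin{equation}
\label{eq:peak}
\lim_{\Omega\to\infty}\tfrac12\abs{G(\ii\Omega)}=\frac{k_1\sin h}{2\lambda_1}=\frac{(d-1)\sqrt{2d-1}}{2(3d-1)}>\frac{\sqrt d}{10}.
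\end{equation}

\step{A polynomial majorant}
For real $a$ and $b$, let
\[
D(a,b)=(a^{d-1}-b^{d-1})(a-b),\qquad w(a,b)=D(a,b)+\frac{a^d+b^d}{2d}.
\]
We claim that $\abs a^{d-1}\abs{a-b}\le w(a,b)$. As $w$ is symmetric, even and homogeneous, it suffices to take $a=1$ and $\abs b\le1$. The claim then follows from $b^{d-1}(1-b)\le\frac1d(1-\frac1d)^{d-1}\le\frac1{2d}$.

Let $H_0(y)=\int y^d$. Since $y^{d-1}$ has only odd harmonics, $\nabla H_0(y)\cdot B=d\int Ky^{d-1}$. Also, $\abs{Cy}\le\frac12\sum_\pm\abs{y(\theta)-y(\pm h)}$ for every $\theta$. Therefore
\begin{equation}
\label{eq:W}
\abs{\nabla H_0(y)\cdot B}\,\abs{Cy}\le W(y):=\frac d2\sum_\pm\int K(\theta)\,w\big(y(\theta),y(\pm h)\big)\,d\theta,
\end{equation}
and $W$ is a form of degree $d$.

\step{Average over rotations}
Let $\overline W(y)=\int W(y(\cdot+t))\,dt$ and
\[
\mathcal D(y)=\iint J(z)\,D\big(y(\theta),y(\theta+z)\big)\,dz\,d\theta .
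\]
A change of variables gives $\overline W=d\,\mathcal D+H_0$. Since $J$ is even, symmetrizing in $\theta$ and $\theta+z$ gives $\nabla H_0\cdot Sy=-\frac d2\mathcal D-H_0$. Hence
\begin{equation}
\label{eq:avg}
\nabla H_0\cdot Sy+\tfrac12\overline W=-\tfrac12H_0 .
\end{equation}

\step{The Lyapunov form}
Define the form of degree $d$
\[
H_1(y)=\frac1{4\pi}\int_0^{2\pi}t\,(\overline W-W)(y(\cdot+t))\,dt,
\]
where $dt$ is now Lebesgue measure. An integration by parts yields $\nabla H_1\cdot y'=\frac12(\overline W-W)$, whereas $\nabla H_0\cdot y'=0$. Let $H=H_0+H_1/\Omega$. For $\abs\kappa\le\frac12$, \eqref{eq:W} and~\eqref{eq:avg} give
\[
\nabla H\cdot(A-\kappa BC)y\le-\tfrac12H_0+\Omega^{-1}\nabla H_1\cdot(S-\kappa BC)y .
\]
The form $H_0$ is positive definite, and $H_1$, $S$, $B$ and $C$ do not depend on $\Omega$. So $H$ is a strict Lyapunov form for all large $\Omega$, and~\eqref{eq:peak} completes the proof.
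\end{proof}

\section{Systems with several nonlinearities}
\label{se:multi}

Let now $p,q\in\R^m$ in~\eqref{eq:lure}, with $p_i=-\varphi_i(q_i)$ and each $\varphi_i$ Lipschitz with constant $L$. In this section we consider forms in the increment only. A \emph{Lyapunov form for the bound $L$} is a positive definite form $H$ such that $\nabla H(e)\cdot(A-B\Delta C)e\le0$ for all $e$ and all diagonal $\Delta$ with entries in $[-L,L]$. Strictness is defined as before. The diagonally scaled circle criterion holds for the bound $\ell$ if there are $P\succ0$ and $\lambda_i>0$ such that
\begin{equation}
\label{eq:mcc}
2x^TP(Ax+Bp)+\sum_{i=1}^m\lambda_i\big(\ell^2(Cx)_i^2-p_i^2\big)<0\qquad\text{for all }(x,p)\ne0 .
\end{equation}

For quadratic forms, the matrix cube theorem of~\citet{BenTal2002} bounds the loss in such a relaxation by a constant. We combine their use of a Gaussian dual solution with a correction that is invisible to polynomials of degree less than $d$.

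\begin{theorem}
\label{th:multi}
For any $n$ and $m$, if there is a strict Lyapunov form of degree $d$ for the bound $L$, then the diagonally scaled circle criterion holds for the bound $\ell=L/\sqrt{1+d^2}$.
\end{theorem}

\begin{proof}
Let $H$ be the form, let $\beta_i(x)$ be the $i$th entry of $B^T\nabla H(x)$, and write $q=Cx$. Then
\begin{equation}
\label{eq:mform}
\nabla H(x)\cdot Ax+L\sum_i\abs{\beta_i(x)q_i}<0\qquad\text{for }x\ne0 .
\end{equation}
In particular $A$ is Hurwitz, so any solution of~\eqref{eq:mcc} with $P$ symmetric and $\lambda_i\ge0$ has $P\succ0$ and $\lambda_i>0$. Suppose that there is none.

\step{Duality}
Separate the convex cone of quadratic forms in~\eqref{eq:mcc} from the open cone of negative definite forms. This gives a nonzero positive semidefinite matrix, which is the covariance of a centered Gaussian vector $(x,p)$ with the following properties: the matrix $M=\E[x(Ax+Bp)^T]$ is skew-symmetric, and $\E p_i^2\le\ell^2\E q_i^2$ for every $i$. The latter shows that $x$ is not almost surely zero. Gaussian integration by parts gives
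\begin{equation}
\label{eq:stein}
\E\big[\nabla H(x)\cdot(Ax+Bp)\big]=\tr\big(\E[\nabla^2H(x)]\,M\big)=0 .
\end{equation}

\step{One channel}
We claim that $\abs{\E\beta_ip_i}\le L\,\E\abs{\beta_iq_i}$. If $\E q_i^2=0$, then $p_i=0$ and there is nothing to prove. Otherwise we can write
\[
q_i=r\sin t,\qquad p_i=ar\sin t+br\cos t,\qquad a^2+b^2\le\ell^2,
\]
where $(r\cos t,r\sin t)$ is a rotation-invariant pair, jointly Gaussian with $x$. The vector $x$ is a linear function of this pair plus an independent vector. Conditionally on that vector and on $r$, the angle $t$ is uniform and $\beta_i(x)$ is a trigonometric polynomial in $t$ of degree less than $d$. Hence $\E[\beta_i\,r\cos(d+1)t]=0$. Since $d$ is even,
\[
\abs{\cos t-\cos(d+1)t}\le2\abs{\sin(dt/2)}\le d\,\abs{\sin t}.
\]
It follows that $\abs{\E\beta_ip_i}\le(\abs a+d\abs b)\,\E\abs{\beta_iq_i}$, and $\abs a+d\abs b\le\ell\sqrt{1+d^2}=L$.

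By the claim and~\eqref{eq:mform}, the left-hand side of~\eqref{eq:stein} is negative, which is a contradiction.
\end{proof}

For a given plant, the gain can grow much more slowly than any power of $d$. To show this, consider a slow integrator in feedback with a chain of $m$ first-order stages:
\begin{equation}
\label{eq:chain}
\dot x_0=-\varepsilon x_m,\qquad\dot x_k=x_{k-1}-x_k-\varphi_k(x_{k-1}),\quad k=1,\dots,m .
\end{equation}
We shall use two classical inequalities for a real polynomial $f$ of degree at most $d$~\citep[see][Section~5.1]{Borwein1995}. If $\abs f\le M$ on $[t_0,1]$ with $t_0=(2d+1)^{-2}$, Chebyshev's inequality gives
\begin{equation}
\label{eq:cheb}
\abs{f(0)}\le\Big(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\Big)^dM\le3M .
\end{equation}
If $\abs f\le M$ on $[-r,r]$, the Bernstein--Szeg\H{o} inequality gives
\begin{equation}
\label{eq:bern}
r^2f'(0)^2\le d^2\big(M^2-f(0)^2\big).
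\end{equation}

\begin{theorem}
\label{th:exp}
For every $m\ge2$ there is $\varepsilon>0$ with the following properties. System~\eqref{eq:chain} is globally incrementally exponentially stable for all nonlinearities with Lipschitz constant at most $\frac12$. However, every Lyapunov form for a bound $L\in(0,\frac12]$ has degree
\[
d>\frac1m\exp\frac{mL}{100}.
\]
\end{theorem}

\begin{proof}
The increments satisfy $\dot e_0=-\varepsilon e_m$ and $\dot e_k=(1+\delta_k)e_{k-1}-e_k$, where the $\delta_k(t)$ are bounded by the Lipschitz constant.

\step{Stability}
Let $\abs{\delta_k}\le\frac12$. Put $\zeta_0=1$ and $\dot\zeta_k=(1+\delta_k)\zeta_{k-1}-\zeta_k$, with $\zeta_k(0)=1$. By induction, $2^{-k}\le\zeta_k\le2^k$. The variables $\eta_k=e_k-\zeta_ke_0$ satisfy $\eta_0=0$ and
\[
\dot\eta_k=(1+\delta_k)\eta_{k-1}-\eta_k+\varepsilon\zeta_ke_m .
\]
With $Y=\sum_k3^{-k}\abs{\eta_k}$ and a constant $c$ depending only on $m$, we obtain almost everywhere
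\[
\dot Y\le-\tfrac12Y+c\varepsilon(\abs{e_0}+Y),\qquad\tfrac d{dt}\abs{e_0}\le-2^{-m}\varepsilon\abs{e_0}+c\varepsilon Y .
\]
For all small $\varepsilon$, the quantity $\abs{e_0}+\sqrt\varepsilon\,Y$ thus decays at a uniform exponential rate. It is uniformly equivalent to $\norm e$.

\step{A limit inequality}
Fix $d$ and $L\in(0,\frac12]$, and suppose that Lyapunov forms $H_\varepsilon$ of degree $d$ for the bound $L$ exist for a sequence $\varepsilon\to0$. For $\xi\in\R^m$, put $\xi_0=1$ and $g(\xi)=H_\varepsilon(1,\xi)$. We normalize $g$ to be $1$ at $\xi^*=(1,\dots,1)$. By Euler's identity, for all $\abs{\delta_k}\le L$,
\begin{equation}
\label{eq:proj}
\sum_k\partial_kg\,\big((1+\delta_k)\xi_{k-1}-\xi_k+\varepsilon\xi_m\xi_k\big)\le d\varepsilon\,\xi_m\,g .
\end{equation}
On a small fixed ball around $\xi^*$ and for small $\varepsilon$, the factors in parentheses can independently take all values in $[-L/2,L/2]$. So $\nabla\log g=O(\varepsilon)$ on this ball, and the polynomials $(g-1)/(d\varepsilon)$ are bounded there. A subsequence converges coefficientwise to a polynomial $v$ of degree at most $d$. Dividing~\eqref{eq:proj} by $d\varepsilon$ and passing to the limit, we find
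\begin{equation}
\label{eq:F}
F_\delta(\xi):=\xi_m-\sum_k\partial_kv(\xi)\big((1+\delta_k)\xi_{k-1}-\xi_k\big)\ge0\qquad\text{on }\R^m .
\end{equation}

\step{Bounds on a polytope}
Let $\mathcal P=\{\xi\mid\abs{\xi_k-\xi_{k-1}}\le\frac L2\xi_{k-1},\ k=1,\dots,m\}$. At a point of $\mathcal P$ we can choose $\delta$ so that the $k$th factor in~\eqref{eq:F} equals $\frac L2\xi_{k-1}\sign\partial_kv$. This gives $\frac L2\sum_k\xi_{k-1}\abs{\partial_kv}\le\xi_m$. Writing $\beta=\partial_mv$, we deduce that for every admissible $\delta$
\begin{equation}
\label{eq:onP}
0\le F_\delta\le4\xi_m,\qquad\abs\beta\le3/L\qquad\text{on }\mathcal P .
\end{equation}

Let $a=1+L/4$, use the coordinates $u_k=a^{-k}\xi_k$, and let $u^*$ correspond to $\xi^*$. The convex set $\mathcal P$ contains $u^*$ and the cube $\{\abs{u_k-1}\le L/16\}$, on which $1\le\xi_k/\xi_{k-1}\le1+L/2$. On their convex hull $\mathcal Q$ we have $\xi_m\le2a^m$. Put $r=Lt_0/16\ge L/(100d^2)$. If $\max_k\abs{u_k-u_k^*}\le r$, then $(1-t)u+t(1,\dots,1)\in\mathcal Q$ for all $t\in[t_0,1]$. By~\eqref{eq:cheb} and~\eqref{eq:onP},
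\[
0\le F_\delta\le24a^m,\qquad\abs\beta\le9/L\qquad\text{when }\max_k\abs{u_k-u_k^*}\le r .
\]
Moreover $F_\delta(\xi^*)\le4$. Applying~\eqref{eq:bern} to $F_\delta-12a^m$ and to $\beta$ along the coordinate lines through $u^*$, we get at this point
\begin{equation}
\label{eq:ders}
\abs{\partial F_\delta/\partial u_k}\le10a^{m/2}d/r,\qquad\abs{\partial\beta/\partial u_k}\le9d/(rL).
\end{equation}

\step{Two estimates of $\beta(\xi^*)$}
First, \eqref{eq:F} gives $\partial F_0/\partial u_m=a^m(1+\beta)$ at $\xi^*$. Second, for $\delta=(0,\dots,0,L)$ we have $F_0-F_\delta=L\xi_{m-1}\beta$, whose derivative with respect to $u_{m-1}$ at $\xi^*$ is $La^{m-1}\beta+L\,\partial\beta/\partial u_{m-1}$. By~\eqref{eq:ders},
\[
\abs{1+\beta(\xi^*)}\le\frac{10d}{r}\,a^{-m/2},\qquad\abs{\beta(\xi^*)}\le\frac{29ad}{rL}\,a^{-m/2}.
\]
The two left-hand sides add up to at least $1$, and $10L+29a\le40$. Hence
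\begin{equation}
\label{eq:final}
(1+L/4)^{m/2}\le4000\,d^3/L^2 .
\end{equation}

\step{Choice of $\varepsilon$}
Let $L_d=100\log(md)/m$. Only finitely many even $d\ge2$ satisfy $L_d\le\frac12$. For each of them, \eqref{eq:final} fails at $L=L_d$. Indeed, the logarithm of its left-hand side is at least $m L_d/9>11\log(md)$, while that of its right-hand side is at most $9\log(md)$, since $md\ge4$ and $L_d\ge1/m$. We can therefore choose one $\varepsilon$, small enough for the first step, such that none of these degrees $d$ admits a Lyapunov form for the bound $L_d$. A Lyapunov form for one bound is also one for all smaller bounds. So a form of degree $d$ for $L\le\frac12$ requires $L<L_d$, which is the stated inequality.
\end{proof}

\section{Numerical examples}
\label{se:ex}

\begin{example}
The first example of~\citet{Waitman2016a} has
\[
A=\begin{bmatrix}-1&0\\3&-2\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},
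\]
with $\varphi(q)=2q^3$ on $[-1,1]$, continued with slope $6$. Its smallest incremental sector is $[0,6]$, and a piecewise-quadratic certificate with seven regions is reported. However, $G(s)=3/((s+1)(s+2))$ and
\[
\re\big(1+6G(\ii\sqrt6)\big)=-\tfrac1{35}.
\]
Thus~\eqref{eq:lens} fails for $d=2$ near $\ii\sqrt6$. In exact arithmetic, no such certificate exists for any partition into slabs.

The system is nevertheless incrementally stable, and degree $4$ is enough to prove it. Let $r=e_2$, $z=3e_1-e_2/2$ and
\[
H=(z^2+9r^2)^2+rz(z^2-9r^2).
\]
This form is positive definite, since $6\abs{rz}\le z^2+9r^2$. Along $\dot r=z-\frac32r$ and $\dot z=(\frac14-3\kappa)r-\frac32z$, we have
\begin{align*}
-\dot H&=z^2(5z^2-31rz+49r^2)+r^2(85.25z^2-387rz+488.25r^2)&&\text{for }\kappa=0,\\
-\dot H&=z^2(5z^2+41rz+85r^2)+r^2(103.25z^2+261rz+326.25r^2)&&\text{for }\kappa=6.
\end{align*}
The four quadratic forms in parentheses have negative discriminants, so $H$ is a strict Lyapunov form for $[0,6]$.
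\end{example}

\begin{example}
Under Assumption~\ref{ass}, Theorem~\ref{th:main} gives a necessary degree before any optimization is attempted. Degrees $2$, $4$, $6$ and $8$ require the phase in~\eqref{eq:lens} to stay below $90^\circ$, $120^\circ$, $135^\circ$ and $144^\circ$. The corresponding bounds on $\gamma$ are $1$, $\sqrt3$, $1+\sqrt2$ and about $3.08$. A sector with $\gamma=10$ needs $d\ge30$, however large the plant and however fine the partition.
\end{example}

\section{Conclusion}

For a minimal plant of order at least two with one nonlinearity, refining a partition into slabs adds nothing to a continuous polynomial incremental Lyapunov function. Raising the degree does help, but the largest gain over the circle criterion lies between $\sqrt d/10$ and $\cot(\pi/(d+2))$. A bound linear in $d$ persists for strict Lyapunov forms with any number of decoupled nonlinearities, and in that setting a constant fraction of the true margin can require exponential degree.

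We have not determined the exact growth in $d$ between these two bounds, nor whether exponential degree can be necessary with a single nonlinearity. The argument of Section~\ref{se:cells} uses the unboundedness of the slabs. It does not cover bounded domains, or partitions that involve other coordinates of the state or of the increment, and these remain possible routes to less conservative piecewise-quadratic tests.

\end{document}
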